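# The communication cost of global centering in MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Centering parallel Markov chains at their global mean reveals slow mixing that locally-centered autocovariances miss, but it forces the cores to communicate. We ask how many bits are needed just to certify that the two centerings nearly agree for every linear combination of $p$ components. The certificate may use only the output and a shared random seed. It must be sound on arbitrary output, and it must usually be issued for stationary chains with bounded kurtosis and relaxation time at most $\tau$.

For a fixed tolerance and runs of length $n\ge p\tau$, we show that every interactive protocol needs at least of order $p^2\tau/(n\log p)$ bits. The bound applies to any diagnostic that detects chains trapped in two Gaussian modes of unknown covariance, a fixed Mahalanobis distance apart. For a fixed number of chains, large $p$, and $n\ge p^{1+a}\tau$ with $a>0$ fixed, a two-round protocol attains the optimal order $1+p^2\tau/(n\log p)$. Thus a bounded number of bits suffices exactly when $n$ is at least of order $\tau p^2/\log p$, although $n$ of order $\tau p$ suffices with unrestricted communication.

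## 1 Introduction

A Markov chain that is trapped in one mode can look perfectly healthy. In parallel Markov chain Monte Carlo (MCMC), the problem may become visible only when different chains are compared.

Let $X_{s,1},\dots,X_{s,n}\in\mathbb R^p$ be the output of chain $s$, for $s=1,\dots,m$. Write $\bar X_s$ for its mean and $\bar{\bar X}=m^{-1}\sum_s\bar X_s$. The usual estimator of the lag $k$ autocovariance function (ACvF) and its average over chains are
$$
\hat\Gamma_s(k)=\frac1n\sum_{t=1}^{n-k}(X_{s,t}-\bar X_s)(X_{s,t+k}-\bar X_s)^T,\qquad \hat\Gamma_A(k)=\frac1m\sum_{s=1}^m\hat\Gamma_s(k).
$$
Agarwal and Vats (2022) replace each $\bar X_s$ by $\bar{\bar X}$ to obtain the globally-centered estimator $\hat\Gamma_G(k)$, or G-ACvF. They show that this improves autocorrelation plots, spectral variance estimators and effective sample sizes. The drawback they identify is the extra communication it requires when termination is automated. Gupta and Vats (2020) and Banerjee and Vats (2024) use the same centering in batch means and initial sequence estimators.

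We determine how far this overhead can be reduced. The cores are given a modest task: they need not compute the G-ACvF, but only report whether it differs materially from $\hat\Gamma_A$ in some direction. Let $N=n/\tau$ be the run length measured in relaxation times. Fix the number of chains, the tolerance, a kurtosis bound and $a>0$. For large $p$ and $N\ge p^{1+a}$, we show that the optimal number of bits is of order
$$
1+\frac{p^2}{N\log p}.
$$
The lower bound holds for all $N\ge p$ and all $m\ge2$. When $N$ is a large constant multiple of $p$, our bounds are $p/\log p$ and $p$. In that regime the cores can save at most a logarithmic factor over exchanging one bit per coordinate.

We know of no earlier communication bound for multi-chain diagnostics. The closest work is in distributed testing. Acharya et al. (2020) and Szabó et al. (2023) test a Gaussian mean against a known null value, with known covariance. Andoni et al. (2019) show that more samples reduce the communication needed to compare two discrete distributions. In our problem the common mean and the covariance are both unknown, and these nuisance parameters create the cost.

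Our lower bound starts from the cut-and-paste property of Bar-Yossef et al. (2004) and the Fisher information bounds of Barnes et al. (2020). Applied to the mean alone, these give only order $p/N$, which is bounded in our range. The new ingredient is a Poincaré-type inequality for shears of the covariance, Lemma 3. Poincaré inequalities were used for communication bounds by Andoni et al. (2010), and Austin et al. (2013) prove a related inequality on the Heisenberg group. Studying how shears move a Fourier spectrum is an idea from work on property (T) (Burger, 1991; Shalom, 1999).

Our protocol builds on correlated sampling (Braverman and Rao, 2014; Li and Anantharam, 2021). Used directly, it costs order $1+p^2/N$ bits. We gain the logarithm by weighting a Cholesky factor geometrically.

### 1.1 Demonstrative example

Suppose two cores each hold $n$ independent draws, from $N(\mu,\Psi)$ and $N(\mu',\Psi)$. Either $\mu=\mu'$, or the cores are trapped in modes at Mahalanobis distance $\Delta$. Neither core can tell these cases apart alone.

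If $\Psi$ is known, the cores draw $\xi\sim N(0,\Psi^{-1})$ from a shared seed. Then
$$
\mathbb E\{\xi^T(\bar X_1-\bar X_2)\}^2=
\begin{cases}2p/n,&\text{one mode},\\ \Delta^2+2p/n,&\text{two modes}.\end{cases}
$$
Once $n\Delta^2\gg p$, a few hash bits of the rounded projections settle the question.

If $\Psi$ is unknown, the obvious substitutes fail. An isotropic $\xi$ misses modes that are separated along a short axis of $\Psi$. If each core builds its own direction $\xi_s$ from its sample covariance, the comparison acquires the term $(\xi_1-\xi_2)^T\mu$, which can be arbitrarily large.

The cores can instead spend bits to agree exactly on one direction. Our results show that a suitable version of this strategy has optimal order in the range stated above.

## 2 Certifying locally-centered autocovariances

At lag zero,
$$
\hat\Gamma_G(0)=\hat\Gamma_A(0)+\frac1m\sum_{s=1}^m(\bar X_s-\bar{\bar X})(\bar X_s-\bar{\bar X})^T. \tag{1}
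$$
We measure the effect of global centering by
$$
\mathcal R=\inf\{x\ge0:\hat\Gamma_G(0)\preceq(1+x)\hat\Gamma_A(0)\},
$$
where $\preceq$ is the positive semidefinite order and $\inf\emptyset=\infty$. Up to normalization, $\mathcal R$ is the eigenvalue in the multivariate scale reduction factor of Brooks and Gelman (1998). It controls every lag. All proofs are in the appendix.

**Proposition 1.** *If $\mathcal R\le\epsilon$, then for all $v\in\mathbb R^p$ and $0\le k<n$,*
$$
\big|v^T\{\hat\Gamma_G(k)-\hat\Gamma_A(k)\}v\big|\le\big(\epsilon+2\sqrt{\epsilon k/n}\big)\,v^T\hat\Gamma_A(0)v .
$$

We use the blackboard model of communication. Core $s$ sees its own run and a shared random seed $\omega$ that is independent of the data. The cores write bits that all of them can read.

Formally, for each $\omega$ a *protocol* is a finite binary tree. At each internal node, a designated core chooses a branch as a measurable function of its run and $\omega$. Each leaf is marked *pass* or *flag*. The *cost* is the maximal depth. There is no restriction on computation or on the number of rounds, and private randomness can be included in $\omega$.

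For $\tau\ge1$ and $\kappa\ge3$, we describe well-behaved chains as follows.

**Assumption 1.** The $m$ chains are independent and stationary, with common kernel $P$ and target $F$. The target has mean $\mu$ and nonsingular covariance $\Gamma(0)$. The norm of $P$ on the mean-zero functions in $L^2(F)$ is at most $1-1/\tau$, and
$$
\mathbb E_F\{v^T(X-\mu)\}^4\le\kappa\{v^T\Gamma(0)v\}^2\qquad\text{for all }v .
$$

A protocol is an *$\epsilon$-certificate* if it has two properties.

1. On every data set with $\mathcal R>\epsilon$, it flags with probability at least $0.9$.
2. Whenever Assumption 1 holds, it passes with probability at least $0.9$.

The protocol may depend on $m,n,p,\tau,\kappa$ and $\epsilon$, but not on $P$ or $F$. Property 1 assumes nothing about the chains, so it covers slow mixing and dispersed starts. Let $B^*$ be the least cost of an $\epsilon$-certificate, with $B^*=\infty$ if there is none.

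## 3 Communication bounds

Throughout, $N=n/\tau$ and $m\ge2$, and $c,C$ denote positive absolute constants.

### 3.1 Lower bounds

Let $P_{\mu,\Psi}$ be the kernel that draws afresh from $N(\mu,\Psi)$ with probability $1/\tau$ and otherwise stays where it is. It is reversible and uniformly ergodic. To *run* $P_{\mu,\Psi}$ means to run it from stationarity, independently of the other cores. If all cores do so, Assumption 1 holds.

**Theorem 1.** *Let $N\ge p$ and $\Delta>0$, and split the cores into two nonempty groups. Suppose a protocol of cost $B$ satisfies the following for all $\mu,\mu'$ and positive definite $\Psi$ with $(\mu'-\mu)^T\Psi^{-1}(\mu'-\mu)=\Delta^2$.*

*(a) It passes with probability at least $0.9$ if all cores run $P_{\mu,\Psi}$.*

*(b) It flags with probability at least $0.8$ if the first group runs $P_{\mu,\Psi}$ and the second runs $P_{\mu',\Psi}$.*

*Then*
$$
B\ge\max\Big\{1,\ \frac{c\,p^2}{N\log(2+p\Delta^2)}\Big\}.
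$$
*It is enough to assume (a) and (b) for $\Psi$ with condition number at most $\exp\{C\log(2p)\log(2+p\Delta^2)\}$.*

*Remark 1.* Theorem 1 does not refer to any particular diagnostic, and case (b) is close to the output of an ergodic sampler. Add a mode label to the state. With probability $\varrho$, redraw the state from the equal mixture of the two modes. Otherwise apply the kernel of the current mode. Start the two groups from different mixture components. If $mn\varrho\le0.1$, the output is within $0.1$ of case (b) in total variation. So any diagnostic that satisfies (a), and flags this sampler with probability $0.9$, obeys the bound.

**Theorem 2.** *For all $N\ge p$ and $\epsilon>0$,*
$$
B^*\ge\max\Big\{1,\ \frac{c\,p^2}{N\log(2+p\epsilon)}\Big\}.
$$

*Remark 2.* The tolerance enters only through the logarithm. Order $p^2/(N\log p)$ bits are needed even if a flag is required only when global centering inflates a variance by a factor $p^{100}$.

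### 3.2 Low-communication implementation

Let $\epsilon\le1$ and suppose $D=\epsilon N/p>1$. Set
$$
\eta=1+\frac{p^2}{N\log D},\qquad \ell=\lceil24000\,\kappa m\eta\rceil,\qquad h=\frac1{50}\sqrt{\frac\epsilon m},\qquad \vartheta=D^{-1/(2p)} .
$$
Let $W$ be the positive diagonal matrix with $W_{ii}^2=\vartheta^{\,i-p}$, so that $I\preceq W^2\preceq\sqrt D\,I$.

Write $S_s=\hat\Gamma_s(0)$. If $S_s$ is nonsingular, let $S_s=L_sL_s^T$ be its lower triangular Cholesky factorization, and let $q_s$ be the density of
$$
N\big(0,\;L_s^{-T}W^2L_s^{-1}\big).
$$

The seed is a unit-intensity Poisson process $\{(\xi_\iota,u_\iota)\}$ on $\mathbb R^p\times(0,\infty)$. Each point carries a uniform $\ell$-bit label and uniform 6-bit check words $c_\iota(j)$, $j\in\mathbb Z$. All labels and check words are independent.

**Algorithm 1.**

1. Core 1 writes one bit saying whether $S_1$ is singular. If it is, the protocol flags.
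2. Otherwise core 1 selects the point $\iota_1$ that minimizes $u_\iota/q_1(\xi_\iota)$, and computes $j_1=\lfloor\xi_{\iota_1}^T\bar X_1/h\rfloor$. It writes the label of $\iota_1$ and the word $c_{\iota_1}(j_1)$.
3. Each core $s\ge2$ with nonsingular $S_s$ considers the points that carry this label. It selects the one, $\iota_s$, that minimizes $u_\iota/q_s(\xi_\iota)$, and computes $j_s=\lfloor\xi_{\iota_s}^T\bar X_s/h\rfloor$.
4. Each core $s\ge2$ writes one bit. It approves if $S_s$ is nonsingular and the written word is one of $c_{\iota_s}(j_s-1)$, $c_{\iota_s}(j_s)$, $c_{\iota_s}(j_s+1)$. The protocol passes if all of them approve, and flags otherwise.

**Theorem 3.** *There is $D_0=D_0(m,\kappa)$ such that the following hold whenever $\epsilon\le1$ and $\epsilon N/p\ge D_0$.*

*(a) Algorithm 1 is an $\epsilon$-certificate, and*
$$
B^*\le C\kappa m\Big(1+\frac{p^2}{N\log(\epsilon N/p)}\Big).
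$$

*(b) If a flag is required only when $\hat\Gamma_G^{ii}(0)>(1+\epsilon)\hat\Gamma_A^{ii}(0)$ for some coordinate $i$, then $C\kappa m$ bits suffice.*

The cost does not depend on the location, scale or conditioning of the target, and reversibility is not needed. Theorems 2 and 3 together give the optimal rate.

**Corollary 1.** *Fix $m$, $\kappa$, $\epsilon\in(0,1]$ and $a>0$. For all sufficiently large $p$ and all $n\ge p^{1+a}\tau$,*
$$
B^*\asymp1+\frac{p^2\tau}{n\log p},
$$
*with constants depending only on $m,\kappa,\epsilon$ and $a$. Along any sequence with $p\to\infty$ and $n\ge p\tau$, we have $B^*=O(1)$ if and only if $\tau p^2/\log p=O(n)$.*

## 4 Examples

**Vector autoregressive process.** Let $X_t=\Xi X_{t-1}+\varepsilon_t$ be a stable process with nondegenerate Gaussian errors and invariant covariance $\Psi$. For jointly Gaussian vectors, the maximal correlation is attained by linear functions (Kolmogorov and Rozanov, 1960). Hence Assumption 1 holds with $\kappa=3$ and $1-1/\tau=\|\Psi^{-1/2}\Xi\Psi^{1/2}\|$. Theorem 3 applies however ill-conditioned $\Psi$ is.

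**Coordinates and linear combinations.** Autocorrelation plots usually show one coordinate at a time, whereas multivariate output analysis uses the whole matrix. The table compares the orders of the two costs for fixed $m,\kappa,\epsilon$ and large $p$.

| Run length $n/\tau$ | Coordinates only | All linear combinations |
|---|---|---|
| large constant times $p$ | $1$ | between $p/\log p$ and $p$ |
| $p^{3/2}$ | $1$ | $\sqrt p/\log p$ |
| $p^2/\log p$ or more | $1$ | $1$ |

## 5 Discussion

The communication overhead of global centering cannot be removed in general. It is shared by every output-based diagnostic that detects trapped chains in targets of unknown shape. It does shrink as the runs lengthen, and Corollary 1 gives the run length at which it becomes bounded.

Our bounds leave some gaps. They differ by up to a factor $\log p$ when $N$ is close to $p$, and we have not determined the optimal dependence on $m$. We do not treat $N<p$, where the local covariance matrices can be singular.

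The lower bound uses ill-conditioned targets. Section 1.1 shows why some such feature is needed, since a good shared preconditioner would remove the cost. The upper bound counts bits only, and we make no claim about the running time of Algorithm 1. A practical version would be of interest.

## A Theoretical results

### A.1 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Under Assumption 1, summing the geometric bound on the covariances gives
$$
\operatorname{Var}\Big(\frac1n\sum_{t=1}^nf(X_{s,t})\Big)\le\frac2N\operatorname{Var}_Ff,\qquad f\in L^2(F). \tag{2}
$$

We also use Theorem 1 of Fan et al. (2021). For a stationary chain whose kernel has norm $\lambda<1$ on mean-zero functions, Hoeffding's inequality holds with its exponent multiplied by $(1-\lambda)/(1+\lambda)$. Under Assumption 1 this factor is at least $1/(2\tau)$. So for $0\le f\le b$ and $x>0$,
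$$
\Pr\Big(\frac1n\sum_{t=1}^nf(X_{s,t})<\mathbb E_Ff-x\Big)\le\exp(-Nx^2/b^2). \tag{3}
$$

*Proof of Proposition 1.* Put $y_{s,t}=v^T(X_{s,t}-\bar X_s)$ and $d_s=v^T(\bar X_s-\bar{\bar X})$. Since $\sum_ty_{s,t}=0$, the difference to be bounded is the average over $s$ of
$$
\Big(1-\frac kn\Big)d_s^2-\frac{d_s}n\Big(\sum_{t\le k}y_{s,t}+\sum_{t>n-k}y_{s,t}\Big).
$$
By Cauchy–Schwarz, this is at most $d_s^2+2|d_s|\{(k/n)\,v^TS_sv\}^{1/2}$ in absolute value. By (1), $m^{-1}\sum_sd_s^2\le\epsilon\,v^T\hat\Gamma_A(0)v$. Average over $s$ and apply Cauchy–Schwarz again. ∎

### A.2 Proof of Theorem 1

A protocol of cost zero passes with a probability that does not depend on the data. Hence $B\ge1$. Put
$$
r=5+\log_2(1+p\Delta^2).
$$
It suffices to show that $B\ge cp^2/(Nr)$. If $p<256r$, this follows from $B\ge1$ and $N\ge p$. So assume $p\ge256r$.

**The family of targets.** Divide the coordinates into blocks by setting
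$$
d=\Big\lfloor\frac p{256r}\Big\rfloor,\qquad \beta(i)=\lceil i/d\rceil,\qquad K=\beta(p)\le512r+1 .
$$
Let $\mathcal I=\{(i,j):\beta(i)>\beta(j)\}$. Let $\mathcal U$ be the set of matrices
$$
L=I+\sum_{(i,j)\in\mathcal I}L_{ij}e_ie_j^T,
$$
with Lebesgue measure on the free entries. The parameter $\theta=(\mu,L)\in\mathbb R^p\times\mathcal U$ indexes the kernel $P_{\mu,LL^T}$.

For $(i,j)\in\mathcal I$, the shear $L\mapsto L(I+te_ie_j^T)$ adds $t$ times column $i$ to column $j$. It maps $\mathcal U$ onto itself and preserves Lebesgue measure. Define
$$
\partial_ig=\frac{d}{dt}g(\mu+tLe_i,L)\Big|_{t=0},\qquad
\partial_{ij}g=\frac d{dt}g\big(\mu,L(I+te_ie_j^T)\big)\Big|_{t=0}.
$$
Let $\nabla g$ collect these derivatives over $i\le p$ and $(i,j)\in\mathcal I$.

Fix the seed $\omega$. The data sets that reach a leaf $y$ form a product set $A_{1,y}\times\dots\times A_{m,y}$. Let $\pi_{s,y}(\theta)$ be the probability of $A_{s,y}$ under $\theta$. If core $s$ uses the parameter $\theta_s$, then $y$ has probability $\prod_s\pi_{s,y}(\theta_s)$, and
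$$
\sum_y\prod_{s=1}^m\pi_{s,y}(\theta_s)=1. \tag{4}
$$

Given the refresh times, a run is determined by finitely many independent Gaussian draws. So each $\pi_{s,y}$ is smooth, and is either everywhere positive or identically zero. Discard the leaves that have a zero factor, and set
$$
\Pi_\theta(y)=\prod_s\pi_{s,y}(\theta),\qquad f_\omega(\theta)=\big(\sqrt{\Pi_\theta(y)}\big)_y .
$$
Then $f_\omega$ is a smooth map into a Euclidean unit sphere. The first two lemmas adapt the arguments of Bar-Yossef et al. (2004) and Barnes et al. (2020), respectively.

**Lemma 1.** *For all $\mu$, $L$ and $i$,*
$$
\mathbb E_\omega\langle f_\omega(\mu+\Delta Le_i,L),f_\omega(\mu,L)\rangle\le0.3 .
$$

*Proof.* Let $\theta=(\mu,L)$ and $\theta'=(\mu+\Delta Le_i,L)$. The two means are at Mahalanobis distance $\Delta$. Let $\Pi_{\theta\theta'}$ be the law of the leaf when the first group uses $\theta$ and the second uses $\theta'$. The product form gives $\Pi_\theta\Pi_{\theta'}=\Pi_{\theta\theta'}\Pi_{\theta'\theta}$. So the left side equals
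$$
\mathbb E_\omega\sum_{y\text{ flags}}\sqrt{\Pi_\theta(y)\Pi_{\theta'}(y)}+\mathbb E_\omega\sum_{y\text{ passes}}\sqrt{\Pi_{\theta\theta'}(y)\Pi_{\theta'\theta}(y)} .
$$
By Cauchy–Schwarz and hypotheses (a) and (b), the two terms are at most $0.1$ and $0.2$. ∎

**Lemma 2.** *For all $\omega$ and $\theta$, $\ |\nabla f_\omega(\theta)|^2\le3NB+81B^2$.*

*Proof.* For a fresh draw $X$, put $z=L^{-1}(X-\mu)\sim N(0,I)$. Since $\det L=1$, the scores of this draw for $\partial_i$ and $\partial_{ij}$ are $z_i$ and $z_iz_j$.

The inner product of the score with a vector $a$ has the form $u^Tz+\frac12z^THz$. Here $H$ is symmetric with zero diagonal, and $|a|^2=|u|^2+\frac12\|H\|_F^2$. If $|a|\le1/3$, then $\|H\|\le1/2$. Using $-\log(1-x)\le x+x^2$ for $|x|\le1/2$, we get
$$
\log\mathbb E\,e^{u^Tz+z^THz/2}=-\tfrac12\log\det(I-H)+\tfrac12u^T(I-H)^{-1}u\le|a|^2 .
$$

The score $\mathcal S$ of a whole run is a sum of $1+\mathrm{Bin}(n-1,1/\tau)$ independent single-draw scores. As $N\ge1$,
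$$
\log\mathbb E\,e^{\langle a,\mathcal S\rangle}\le|a|^2+N(e^{|a|^2}-1)\le3N|a|^2,\qquad |a|\le1/3 .
$$

Put $\Lambda_s=-\log\pi_{s,y}(\theta)$ and $g_s=\nabla\log\pi_{s,y}(\theta)=\mathbb E[\mathcal S\mid A_{s,y}]$. Jensen's inequality gives $\langle a,g_s\rangle\le3N|a|^2+\Lambda_s$. Therefore
$$
|g_s|\le3Nt+\Lambda_s/t,\qquad0<t\le1/3 .
$$
If $\Lambda_s\le N/3$, optimizing over $t$ gives $|g_s|^2\le12N\Lambda_s$. Otherwise $t=1/3$ gives $|g_s|\le6\Lambda_s$. In both cases,
$$
|g_s|^2\le12N\Lambda_s+36\Lambda_s^2 .
$$

Differentiating (4) once in $\theta_s$ and once in $\theta_{s'}$ shows that $\sum_y\Pi_\theta(y)\langle g_s,g_{s'}\rangle=0$ for $s\ne s'$. Let $\Lambda=\sum_s\Lambda_s=-\log\Pi_\theta(y)$. With expectations over $y\sim\Pi_\theta$,
$$
4|\nabla f_\omega|^2=\mathbb E\Big|\sum_sg_s\Big|^2=\mathbb E\sum_s|g_s|^2\le12N\,\mathbb E\Lambda+36\,\mathbb E\Lambda^2 .
$$
There are at most $2^B$ leaves. Hence $\mathbb E\Lambda\le B$ and $\Pr(\Lambda>B+x)\le e^{-x}$ for $x\ge0$. The tail bound gives $\mathbb E\Lambda^2\le(B+\sqrt2)^2\le9B^2$. ∎

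The next lemma is the main step. It says that a function which decorrelates under translations must have large derivatives, once shears are counted.

**Lemma 3.** *For each $\omega$, let $\Phi_\omega$ be a smooth, compactly supported function from $\mathbb R^p\times\mathcal U$ to a Euclidean space, with $\int|\Phi_\omega|^2=1$. Suppose that for every $i$,*
$$
\mathbb E_\omega\int\langle\Phi_\omega(\mu+\Delta Le_i,L),\Phi_\omega(\mu,L)\rangle\,d\mu\,dL\le0.3. \tag{5}
$$
*Then $\mathcal E:=\mathbb E_\omega\int|\nabla\Phi_\omega|^2\ge2^{-18}p^2/r$.*

*Proof.* We may assume $\mathcal E\le p^2$. Let $\hat\Phi_\omega(\zeta,L)$ be the unitary Fourier transform in $\mu$. Draw $\omega$, then draw $(\zeta,L)$ from the density $|\hat\Phi_\omega|^2$, and put $\xi=L^T\zeta$. The vector $\xi$ has a Lebesgue density, so we may ignore null sets of its values.

*Step 1: many coordinates of $\xi$ have comparable size.* By Plancherel's theorem and (5),
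$$
\mathbb E|\xi|^2=\sum_i\mathbb E_\omega\int|\partial_i\Phi_\omega|^2\le p^2,\qquad \mathbb E\cos(\Delta\xi_i)\le0.3 .
$$
The second inequality gives
$$
0.7\le\mathbb E\{1-\cos(\Delta\xi_i)\}\le\tfrac18+2\Pr\{|\xi_i|\ge1/(2\Delta)\},
$$
so the last probability exceeds $1/4$. The first inequality gives $\sum_i\Pr(|\xi_i|>\sqrt{8p})\le p/8$. Hence the expected number of indices with
$$
1/(2\Delta)\le|\xi_i|\le\sqrt{8p}
$$
is at least $p/8$.

This range meets at most $r$ of the dyadic bins $[2^b,2^{b+1})$, $b\in\mathbb Z$. Let $n_b$ be the number of $|\xi_i|$ in bin $b$, and let $Q=\sum_{b\in\mathbb Z}n_b^2$. By Cauchy–Schwarz and Jensen,
$$
\mathbb EQ\ge\frac{p^2}{64r}. \tag{6}
$$

*Step 2: integration by parts.* Fix $(i,j)\in\mathcal I$ and put $x=\xi_j/\xi_i$. For fixed $\zeta$, the shear $L\mapsto L(I+te_ie_j^T)$ changes $x$ to $x+t$. Let $\varphi$ be a continuous, piecewise linear function with compact support. Since the shear preserves measure,
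$$
\int\varphi(x+t)\,|\hat\Phi_\omega(\zeta,L)|^2\,dL=\int\varphi(x)\,\big|\hat\Phi_\omega\big(\zeta,L(I-te_ie_j^T)\big)\big|^2\,dL .
$$
Differentiate at $t=0$ and integrate over $\zeta$ to obtain
$$
\int\varphi'(x)|\hat\Phi_\omega|^2=-2\operatorname{Re}\int\varphi(x)\langle\hat\Phi_\omega,\partial_{ij}\hat\Phi_\omega\rangle\le\frac12\int\varphi(x)^2|\hat\Phi_\omega|^2+2\int|\partial_{ij}\hat\Phi_\omega|^2 .
$$
The derivative $\partial_{ij}$ commutes with the Fourier transform in $\mu$. So with $V=2\varphi'-\varphi^2$,
$$
\mathbb E\sum_{(i,j)\in\mathcal I}V(\xi_j/\xi_i)\le4\mathcal E. \tag{7}
$$

*Step 3: counting pairs.* Put $\lambda=1/254$. Let $\varphi$ be the odd function that rises linearly from $0$ to $2\lambda$ on $[0,2]$, falls linearly to $0$ on $[2,256]$, and vanishes beyond $256$. Then
$$
V(x)\ge1.9\lambda\ \text{ for }|x|<2,\qquad V(x)\ge-8\lambda^2\ \text{ for }2<|x|<256,
$$
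and $V(x)=0$ for $|x|>256$.

Two coordinates in the same bin have $|\xi_j/\xi_i|<2$. At most $pd$ ordered pairs of indices, including the diagonal, share a block. So at least $(Q-pd)/2$ pairs in $\mathcal I$ have $|\xi_j/\xi_i|<2$.

If $2<|\xi_j/\xi_i|<256$, then the bin index of $\xi_j$ exceeds that of $\xi_i$ by between $1$ and $8$. By Cauchy–Schwarz, the number of such pairs is at most $\sum_{l=1}^8\sum_bn_bn_{b+l}\le8Q$. Therefore
$$
\sum_{(i,j)\in\mathcal I}V(\xi_j/\xi_i)\ge0.95\lambda(Q-pd)-64\lambda^2Q\ge\lambda\Big(\frac Q2-pd\Big).
$$
Now (6), (7) and $pd\le p^2/(256r)$ give $4\mathcal E\ge\lambda p^2/(256r)$, which proves the lemma. ∎

*Proof of Theorem 1, concluded.* We localize $f_\omega$ with a wide prior, as in the van Trees inequality. Fix a smooth $\chi\ge0$ supported in $[-1,1]$ with $\int\chi^2=1$, and put $\sigma=p^2\max(1,\|\chi'\|_2)$.

Give the free entry $L_{ij}$ the scale $\sigma^{\beta(i)-\beta(j)}$, and give each coordinate of $\mu$ the scale $\sigma^K$. Let $\psi(\mu,L)$ be the product, over all these variables $x$, of $s_x^{-1/2}\chi(x/s_x)$, where $s_x$ is the scale of $x$. Then $\int\psi^2=1$.

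In coordinates,
$$
\partial_i=\sum_aL_{ai}\frac{\partial}{\partial\mu_a},\qquad \partial_{ij}=\sum_aL_{ai}\frac{\partial}{\partial L_{aj}},
$$
where the sums run over $a=i$ and $\beta(a)>\beta(i)$. On the support of $\psi$ we have $|L_{ai}|\le\sigma^{\beta(a)-\beta(i)}$. So each summand, applied to $\psi$, has $L^2$ norm at most $\|\chi'\|_2/\sigma\le p^{-2}$. There are at most $p^2$ derivatives, each with at most $p$ summands. Hence $\int|\nabla\psi|^2\le1$.

Set $\Phi_\omega=\psi f_\omega$. By Cauchy–Schwarz, $\int\psi(\mu+\Delta Le_i,L)\,\psi(\mu,L)\le1$, so Lemma 1 gives (5). Since $|f_\omega|=1$, we have $|\nabla\Phi_\omega|^2=|\nabla\psi|^2+\psi^2|\nabla f_\omega|^2$. Lemmas 2 and 3 give
$$
2^{-18}p^2/r\le1+3NB+81B^2 .
$$
If $B\le N$, the right side is at most $85NB$, and the bound follows. If $B>N$, then $B>p^2/N$ because $N\ge p$.

Only matrices $L$ in the support of $\psi$ were used. Conjugating such an $L$ by $\operatorname{diag}(\sigma^{\beta(i)})$ gives $I+Z$ with $\|Z\|\le p$ and $Z^K=0$. So $\|L\|$ and $\|L^{-1}\|$ are at most $K(p\sigma)^K$. Since $K\le512r+1$, the condition number of $LL^T$ satisfies the stated bound. ∎

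### A.3 Proof of Theorem 2

Take groups of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$, and let $\Delta=14(\sqrt\epsilon+N^{-1/2})$. Any $\epsilon$-certificate satisfies hypothesis (a) of Theorem 1. We check (b).

Let $v=\Psi^{-1}(\mu'-\mu)/\Delta$. Then $v^T(X_{s,t}-\mu)=o_s+Z_{s,t}$, where $o_s$ is $0$ in the first group and $\Delta$ in the second, and each $Z_{s,t}$ is standard normal. By (2) and Markov's inequality, with probability at least $0.9$,
$$
\frac1{mn}\sum_{s,t}Z_{s,t}^2\le20\qquad\text{and}\qquad\frac1m\sum_s\bar Z_s^2\le\frac{40}N .
$$
On this event, $v^T\hat\Gamma_A(0)v\le20$. The empirical standard deviation of the $o_s$ is at least $\Delta\sqrt2/3$. So the empirical standard deviation of the $v^T\bar X_s$ is at least
$$
\Delta\sqrt2/3-\sqrt{40/N}>\sqrt{20\epsilon}.
$$
By (1), $\mathcal R>\epsilon$. The certificate therefore flags with probability at least $0.9^2>0.8$.

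Theorem 1 now applies. Since $N\ge p$, we have $p\Delta^2\le392(1+p\epsilon)$, which gives the claim. ∎

### A.4 Proof of Theorem 3

Algorithm 1 costs at most $\ell+m+6\le C\kappa m\eta$ bits. Write $\delta_s=\bar X_s-\bar X_1$ and $\mathrm{KL}_s=\int q_1\log(q_1/q_s)$. We first study the algorithm on fixed data. The decoding argument is that of Li and Anantharam (2021).

**Lemma 4.** *If $\mathcal R>\epsilon$, Algorithm 1 flags with probability at least $0.9$. If all $S_s$ are nonsingular, it flags with probability at most*
$$
\sum_{s=2}^m\Big\{\frac{3\,\mathrm{KL}_s+5}{\ell}+\frac{\sqrt D\,\delta_s^TS_1^{-1}\delta_s}{h^2}\Big\}. \tag{8}
$$

*Proof.* The algorithm flags if some $S_s$ is singular, so assume that none is. The points $(\xi_\iota,u_\iota/q_1(\xi_\iota))$ form a Poisson process with intensity $q_1(\xi)\,d\xi\,dt$. Hence $\xi:=\xi_{\iota_1}$ has density $q_1$, and $U=u_{\iota_1}/q_1(\xi)$ is an independent standard exponential variable. In particular, $\xi^T\delta_s$ is centered normal, and
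$$
\delta_s^TS_1^{-1}\delta_s\le\operatorname{Var}(\xi^T\delta_s)=|WL_1^{-1}\delta_s|^2\le\sqrt D\,\delta_s^TS_1^{-1}\delta_s. \tag{9}
$$

Suppose $\mathcal R>\epsilon$. By (1), some $v$ satisfies
$$
\max_s(v^T\delta_s)^2\ge\frac1m\sum_s\{v^T(\bar X_s-\bar{\bar X})\}^2>\epsilon\,v^T\hat\Gamma_A(0)v\ge\frac\epsilon m\,v^TS_1v .
$$
So $\delta_s^TS_1^{-1}\delta_s>\epsilon/m$ for some $s\ge2$. For this $s$, (9) gives $\Pr(|\xi^T\delta_s|<2h)\le4/(50\sqrt{2\pi})<0.04$.

Outside that event, either $\iota_s\ne\iota_1$ or $|j_s-j_1|\ge2$. The written word is then independent of the three words that core $s$ consults. So core $s$ approves with probability at most $0.04+3/64<0.1$.

For the second claim, note that core $s$ approves whenever $\iota_s=\iota_1$ and $|\xi^T\delta_s|\le h$. By Chebyshev's inequality and (9), the second condition fails with probability at most the second term in (8).

Given the selected point, the other points form a Poisson process of intensity at most one. Core $s$ errs only if one of them has the same label and satisfies
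$$
u_\iota/q_s(\xi_\iota)\le Uq_1(\xi)/q_s(\xi).
$$
The expected number of such points is at most $2^{-\ell}Uq_1(\xi)/q_s(\xi)$. Averaging over $U$, and then splitting on the size of the likelihood ratio, gives
$$
\Pr(\iota_s\ne\iota_1)\le2^{-\ell/2}+\Pr\Big\{\log\frac{q_1(\xi)}{q_s(\xi)}>\frac\ell2\log2\Big\}\le\frac2\ell+\frac{3(\mathrm{KL}_s+1)}\ell .
$$
The last step uses Markov's inequality and the bound $\int q_1\{\log(q_s/q_1)\}_+\le1$. ∎

The next lemma shows what the weights achieve: discrepancies far from the diagonal are discounted.

**Lemma 5.** *Let $0<\gamma\le1/2$, and suppose that $S_1,S_s\succeq(1-\gamma)I$. Then $\mathrm{KL}_s\le8(H_1+H_s)$, where*
$$
H_s=\sum_{i,j}(\vartheta^{|i-j|}+\gamma)(S_s-I)_{ij}^2 .
$$

*Proof.* Let $T=L_1^{-1}L_s$, which is lower triangular. The formula for the divergence between Gaussians gives
$$
2\,\mathrm{KL}_s=\sum_{i\ge j}\vartheta^{\,i-j}T_{ij}^2-p-\sum_i\log T_{ii}^2 .
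$$
Cut $\{1,\dots,p\}$ into intervals by placing a cut in each gap independently with probability $1-\vartheta$. Then $i$ and $j$ share an interval with probability $\vartheta^{|i-j|}$.

For an interval $J$, put $A_{s,J}=(L_s)_{JJ}(L_s)_{JJ}^T$. Since $T_{JJ}=\{(L_1)_{JJ}\}^{-1}(L_s)_{JJ}$,
$$
2\,\mathrm{KL}_s=\mathbb E_{\rm cuts}\sum_J\Big\{\operatorname{tr}(A_{1,J}^{-1}A_{s,J})-|J|-\log\det(A_{1,J}^{-1}A_{s,J})\Big\}. \tag{10}
$$

Drop the chain index for a moment. Write $E=S-I$, and let $J^-$ be the set of indices preceding $J$. The matrix $A_J$ is the Schur complement
$$
A_J=S_{JJ}-R,\qquad R=S_{JJ^-}(S_{J^-J^-})^{-1}S_{J^-J},
$$
with $R=0$ if $J^-$ is empty. It inherits the bound $A_J\succeq(1-\gamma)I$, so $0\preceq R\preceq E_{JJ}+\gamma I$. Hence
$$
\|R\|_F^2\le\operatorname{tr}\{R(E_{JJ}+\gamma I)\}\le\tfrac12\|R\|_F^2+\tfrac12\|E_{JJ}\|_F^2+\gamma\operatorname{tr}R .
$$
Also $\operatorname{tr}R\le2\|E_{JJ^-}\|_F^2$. It follows that
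$$
\|A_J-I\|_F^2\le2\|E_{JJ}\|_F^2+2\|R\|_F^2\le4\|E_{JJ}\|_F^2+8\gamma\|E_{JJ^-}\|_F^2 .
$$
We have $\sum_J\|E_{JJ^-}\|_F^2\le\frac12\|E\|_F^2$. Summing over $J$ and averaging over the cuts gives
$$
\mathbb E_{\rm cuts}\sum_J\|A_{s,J}-I\|_F^2\le4H_s, \tag{11}
$$
and the same holds for chain 1.

Each summand in (10) is the remainder in the first-order Taylor expansion of $-\log\det$ from $A_{1,J}$ to $A_{s,J}$. On the segment between these matrices, all eigenvalues are at least $1/2$, so the Hessian is at most $4$ in the Frobenius metric. The summand is therefore at most
$$
2\|A_{s,J}-A_{1,J}\|_F^2\le4\|A_{s,J}-I\|_F^2+4\|A_{1,J}-I\|_F^2 .
$$
Combining this with (10) and (11) proves the lemma. ∎

The last lemma uses random rounding, in the manner of Klartag and Livshyts (2020).

**Lemma 6.** *Let Assumption 1 hold with $\mu=0$ and $\Gamma(0)=I$. Suppose $N\ge Dp$, and put $\gamma=D^{-1/5}$. Then*
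$$
|\bar X_s|^2\le\gamma/2\qquad\text{and}\qquad S_s\succeq(1-\gamma)I
$$
*with probability tending to one as $D\to\infty$, at a rate that depends only on $\kappa$.*

*Proof.* Let $M_s=n^{-1}\sum_tX_{s,t}X_{s,t}^T$, so that $S_s=M_s-\bar X_s\bar X_s^T$. By (2) and Markov's inequality,
$$
|\bar X_s|^2\le\gamma/2\qquad\text{and}\qquad\operatorname{tr}M_s\le p/\gamma,
$$
except with probability at most $4\gamma^4+\gamma$.

For a unit vector $u$, the function $\min\{(u^Tx)^2,2\kappa/\gamma\}$ has mean at least $1-\gamma/8$. This follows from $(y^2-b)_+\le y^4/(4b)$. By (3) and $N\gamma^4\ge p/\gamma$,
$$
\Pr(u^TM_su<1-\gamma/4)\le\exp\{-p/(256\kappa^2\gamma)\}.
$$

Let $\mathcal L$ be the set of points of $(\gamma/\sqrt p)\mathbb Z^p$ with norm at most $2$. Comparing volumes with a ball of radius $3$ gives $|\mathcal L|\le(13/\gamma)^p$. So $u^TM_su\ge(1-\gamma/4)|u|^2$ for all $u\in\mathcal L$, except with probability at most
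$$
\big[(13/\gamma)\exp\{-1/(256\kappa^2\gamma)\}\big]^p .
$$
This tends to zero uniformly in $p$.

Suppose that none of these exceptional events occurs, and let $v$ be a unit vector. Round its coordinates independently to neighboring lattice values, without bias, to obtain $\tilde v\in\mathcal L$. Each coordinate has variance at most $\gamma^2/(4p)$, and $\mathbb E|\tilde v|^2\ge1$. Averaging over the rounding,
$$
v^TM_sv\ge\mathbb E\,\tilde v^TM_s\tilde v-\frac{\gamma^2}{4p}\operatorname{tr}M_s\ge1-\frac\gamma2 .
$$
Subtracting $(v^T\bar X_s)^2\le\gamma/2$ completes the proof. ∎

*Proof of Theorem 3(a).* Lemma 4 gives property 1 of a certificate. For property 2, let Assumption 1 hold, and let $L_0$ be the Cholesky factor of $\Gamma(0)$.

Replacing each $X_{s,t}$ by $L_0^{-1}(X_{s,t}-\mu)$ changes $L_s$ to $L_0^{-1}L_s$. This leaves $L_1^{-1}L_s$ and $L_1^{-1}\delta_s$ unchanged, and hence also (8). So we may assume $\mu=0$ and $\Gamma(0)=I$.

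Since $\epsilon\le1$, we have $N\ge Dp$. Take $D_0\ge32$, so that $\gamma=D^{-1/5}\le1/2$. Let $G$ be the event that the conclusion of Lemma 6 holds for every chain. On $G$,
$$
H_s\le2\sum_{i,j}(\vartheta^{|i-j|}+\gamma)(M_s-I)_{ij}^2+4|\bar X_s|^4,\qquad 4|\bar X_s|^4\le1 .
$$
By (2) and the kurtosis bound, $\mathbb E(M_s-I)_{ij}^2\le2\kappa/N$. Moreover,
$$
\sum_{i,j}\vartheta^{|i-j|}\le p\,\frac{1+\vartheta}{1-\vartheta}\le p+\frac{4p^2}{\log D},\qquad\gamma\le\frac2{\log D}.
$$
Therefore
$$
\mathbb E[H_s1_G]\le1+\frac{4\kappa}N\Big(p+\frac{6p^2}{\log D}\Big)\le24\kappa\eta .
$$
Lemma 5 then gives $\mathbb E[\mathrm{KL}_s1_G]\le384\kappa\eta$. By (2), we also have
$$
\mathbb E[\delta_s^TS_1^{-1}\delta_s\,1_G]\le2\,\mathbb E|\delta_s|^2\le8p/N .
$$
Substituting into (8), the probability of a flag is at most
$$
\Pr(G^c)+\frac{1157\,\kappa m\eta}{\ell}+\frac{20000\,m^2}{\sqrt D}.
$$
The middle term is below $0.05$. By Lemma 6, the other two sum to less than $0.05$ once $D\ge D_0(m,\kappa)$. ∎

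*Proof of Theorem 3(b).* Run Algorithm 1 with $\operatorname{diag}(S_s)$ in place of $S_s$, and with $W=I$ and $\eta=1$. The cost is at most $C\kappa m$. The proof of Lemma 4 applies, with $v$ a coordinate vector.

The bound (8) is now invariant under translations and diagonal rescalings. So assume that $\mu=0$ and that $\Gamma(0)$ has unit diagonal. Let $G$ be the event of Lemma 6 for the whitened chains. On $G$ we have $(S_s)_{ii}\ge1/2$ and $\bar X_{s,i}^2\le1$ for all $s$ and $i$.

The Taylor bound from Lemma 5, applied to each coordinate, gives
$$
\mathrm{KL}_s\le\sum_i\{(S_s)_{ii}-(S_1)_{ii}\}^2\qquad\text{on }G .
$$
On $G$ we also have $\{(S_s)_{ii}-1\}^2\le2\{(M_s)_{ii}-1\}^2+2\bar X_{s,i}^2$. By (2),
$$
\mathbb E[\mathrm{KL}_s1_G]\le16(\kappa+1)p/N\le384\kappa,\qquad
\mathbb E[\delta_s^T\operatorname{diag}(S_1)^{-1}\delta_s\,1_G]\le8p/N .
$$
The argument concludes as in part (a). ∎

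## References

Acharya, J., Canonne, C. L. and Tyagi, H. (2020). Distributed signal detection under communication constraints. *Proceedings of COLT*.

Agarwal, M. and Vats, D. (2022). Globally centered autocovariances in MCMC. *Journal of Computational and Graphical Statistics*, 31. arXiv:2009.01799.

Andoni, A., Jayram, T. S. and Pătraşcu, M. (2010). Lower bounds for edit distance and product metrics via Poincaré-type inequalities. *Proceedings of SODA*.

Andoni, A., Malkin, T. and Nosatzki, N. S. (2019). Two party distribution testing: communication and security. *Proceedings of ICALP*.

Austin, T., Naor, A. and Tessera, R. (2013). Sharp quantitative nonembeddability of the Heisenberg group into superreflexive Banach spaces. *Groups, Geometry, and Dynamics*, 7.

Banerjee, A. and Vats, D. (2024). Efficient multivariate initial sequence estimators for MCMC. arXiv:2406.15874.

Bar-Yossef, Z., Jayram, T. S., Kumar, R. and Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 68.

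Barnes, L. P., Han, Y. and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research*, 21.

Braverman, M. and Rao, A. (2014). Information equals amortized communication. *IEEE Transactions on Information Theory*, 60.

Brooks, S. P. and Gelman, A. (1998). General methods for monitoring convergence of iterative simulations. *Journal of Computational and Graphical Statistics*, 7.

Burger, M. (1991). Kazhdan constants for SL(3, Z). *Journal für die reine und angewandte Mathematik*, 413.

Fan, J., Jiang, B. and Sun, Q. (2021). Hoeffding's inequality for general Markov chains and its applications to statistical learning. *Journal of Machine Learning Research*, 22.

Gupta, K. and Vats, D. (2020). Estimating Monte Carlo variance from multiple Markov chains. arXiv:2007.04229.

Klartag, B. and Livshyts, G. V. (2020). The lower bound for Koldobsky's slicing inequality via random rounding. In *Geometric Aspects of Functional Analysis*. Springer.

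Kolmogorov, A. N. and Rozanov, Yu. A. (1960). On strong mixing conditions for stationary Gaussian processes. *Theory of Probability and Its Applications*, 5.

Li, C. T. and Anantharam, V. (2021). A unified framework for one-shot achievability via the Poisson matching lemma. *IEEE Transactions on Information Theory*, 67.

Shalom, Y. (1999). Bounded generation and Kazhdan's property (T). *Publications Mathématiques de l'IHÉS*, 90.

Szabó, B., Vuursteen, L. and van Zanten, H. (2023). Optimal high-dimensional and nonparametric distributed testing under communication constraints. *Annals of Statistics*, 51.
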